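\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\allowdisplaybreaks

\title{\bf Minimum-Subsidy House Allocation Is NP-Hard\\ for Nearly Identical Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When $n$ agents with identical utilities are each to receive one of $m$ houses, an envy-free allocation with minimum subsidy can be found by trying every block of $n$ consecutively ranked houses.
We determine how much disagreement this result tolerates.
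Suppose that the agents share a ranking and agree on every utility difference up to a factor of $\rho$.
For $n\ge3$, a block of consecutive houses is guaranteed to be optimal if and only if $\rho\le 1+1/(n-2)$.
The problem remains solvable in polynomial time for $\rho=1+1/n+O(1/n^2)$, but under the Exponential Time Hypothesis (ETH), not for $\rho=1+1/n+\omega(1/n^2)$.
It is NP-hard, with utilities encoded in binary, already for $\rho=1+1/(n-n^\delta)$ with any fixed $\delta\in(0,1)$.
We also solve the problem in polynomial time for any fixed number of agent types.
Under ETH, the exponent of the running time must grow linearly with the number of types, and likewise with $m-n$.
\end{abstract}

\section{Introduction}

In house allocation, each of $n$ agents is to be given one out of $m\ge n$ houses \citep{hylland1979}.
One would like the result to be \emph{envy-free}, meaning that nobody would rather have what someone else received.
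Whether this is possible without money can be decided efficiently \citep{gan2019}.
With a large enough \emph{subsidy} it is always possible \citep{halpern2019}, and the task becomes to spend as little as one can.

\citet{choo2024} proved that minimizing the total subsidy is NP-hard, and gave polynomial-time algorithms for two cases.
If $m-n$ is constant, one can try all sets of $n$ houses.
If the agents have identical utilities, it is enough to try the sets of $n$ houses that are consecutive in order of value.
The second result has since been extended in two ways.
\citet{dai2026} gave a polynomial-time algorithm for two types of agents, and \citet[Lemma~G.1]{teh2026} showed that consecutive houses remain optimal when every utility function is a nondecreasing affine function of one common quality score.

Agents who broadly agree about the houses will rarely agree exactly.
Suppose, for instance, that all agents rank the houses in the same order, and that whenever one agent considers a house to be worth $100$ more than another, everyone puts the difference between $100$ and $101$.
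The known hardness reductions \citep{choo2024,dai2026} say nothing about such instances, because their agents want different houses.
Does the problem stay easy when the utilities are only nearly identical?

We show that it does not, and we locate the point at which it becomes hard.
Say that an instance has \emph{spread} at most $\rho$ if the agents share a ranking and agree on every utility difference up to a factor of $\rho$.
Write $\rho=1+1/(n-r)$, where $2\le r<n$.
\begin{itemize}
\item For $r=2$, some set of consecutive houses is optimal. For every larger spread, this can fail (Theorem~\ref{thm:spread} and Example~\ref{ex:tight}).
\item For every integer $r$, the problem can be solved by trying $m^{O(r)}$ sets of houses. Under the Exponential Time Hypothesis (ETH), the exponent of any algorithm must grow linearly with $r$ (Theorems~\ref{thm:spread} and~\ref{thm:eth}).
\item For $r=n^\delta$ with any constant $\delta\in(0,1)$, the problem is NP-hard, even if all but $n^\delta$ agents have exactly the same utilities (Theorem~\ref{thm:np}).
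\end{itemize}
Hence, under ETH, polynomial-time solvability ends at spread $1+1/n+\Theta(1/n^2)$.
All of our lower bounds concern exact minimization with utilities encoded in binary.

The same construction limits other extensions of the known algorithms.
Under ETH, the exponent must grow linearly with $m-n$, even when the spread is $1+(1+o(1))/n$.
The enumeration algorithm of \citet{choo2024} is therefore optimal up to a constant factor in the exponent.
Again under ETH, the exponent must grow linearly with the number of agent types, and even with the number of agents.
We match this with an algorithm for any number of types (Theorem~\ref{thm:types}).

Two further lines of work help to place these results.
\begin{itemize}
\item For utilities in $\{0,1\}$, \citet{dai2026} showed that minimizing the subsidy is NP-hard but fixed-parameter tractable in the number of agent types.
The same two statements hold for minimizing the number of envious agents without money \citep{kamiyama2021,madathil2024}.
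Under ETH, our lower bound rules out a fixed-parameter algorithm for the subsidy problem with general utilities.
\item Once the set of allocated houses is fixed, envy-eliminating subsidies are negated equilibrium prices in an assignment market.
Our structural result starts from a version of the marginal-value formula for such prices \citep{leonard1983}, and studies how the prices react when one house is exchanged for another.
\end{itemize}

\section{Preliminaries}

Write $[k]=\{1,\dots,k\}$ and $z^+=\max\{z,0\}$.
An instance $I$ has agents $1,\dots,n$, houses $h_1,\dots,h_m$ with $m\ge n$, and a nonnegative rational utility $u_i(h)$ for each agent $i$ and house $h$.
Its binary encoding length is $|I|$.
Agents with the same utility function are of the same \emph{type}.
An \emph{outcome} gives each agent $i$ a house $a_i$ and a subsidy $s_i\ge0$, with no house given out twice.
It is \emph{envy-free} if $u_i(a_i)+s_i\ge u_i(a_{i'})+s_{i'}$ for all $i,i'$.
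The problem \textsc{Minimum Subsidy} asks for an envy-free outcome that minimizes $\sum_i s_i$.
We usually attach subsidies to houses, and write $s(h)$ for the subsidy of the agent who holds $h$.

For a set $S$ of $n$ houses, let $F(S)$ be the least total subsidy of an envy-free outcome that allocates exactly $S$.
We call $S$ \emph{optimal} if it minimizes $F$.
By the following result, the whole difficulty lies in choosing $S$.

\begin{proposition}[{\citealp[Proposition~4.2]{choo2024}}]
\label{prop:fixed}
For every set $S$ of $n$ houses, an envy-free outcome that allocates $S$ exists, and one with total subsidy $F(S)$ can be computed in polynomial time.
\end{proposition}

\begin{definition}
An instance has \emph{spread at most $\rho$}, where $\rho\ge1$, if the houses can be indexed so that
\[
0\le u_i(h_j)-u_i(h_{j+1})\le\rho\cdot\bigl(u_{i'}(h_j)-u_{i'}(h_{j+1})\bigr)
\]
for all $i,i'\in[n]$ and $j\in[m-1]$.
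We call this order the \emph{ranking}, and a set of consecutive houses in it an \emph{interval}.
\end{definition}

A ranking can be found by sorting according to any one agent's utilities.
Spread $1$ means that the utility functions are identical up to additive constants, which do not affect envy.
In our constructions we specify each agent's \emph{loss} for each house; her utility is a large constant minus the loss.
The next example shows that a small spread can already force us to skip a house.

\begin{example}
\label{ex:tight}
Let $n\ge3$, $\rho>1+1/(n-2)$, and $L>\rho+n$.
There are $n+1$ houses: a top house, $n-2$ middle houses, and two further houses $h,h'$.
The following losses give spread at most $\rho$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
& Top & Middle & $h$ & $h'$\\
\midrule
Agents $1,2$ & $0$ & $\rho$ & $\rho+L$ & $\rho+L+1$\\
Agents $3,\dots,n$ & $0$ & $1$ & $1+L$ & $1+L+\rho$\\
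\bottomrule
\end{tabular}
\end{center}
Give agent~$1$ the top house with no subsidy, agent~$2$ the house $h'$ with subsidy $\rho+L+1$, and everyone else a middle house with subsidy $1$.
This outcome is envy-free and costs $L+\rho+n-1$.

Both intervals of $n$ houses cost more.
If the top house is omitted, then $h$ and $h'$ each need a subsidy of at least $L$.
If $h'$ is omitted, then the middle houses have a common subsidy $s$, and $h$ has subsidy $s+L$.
One of agents $1,2$ does not hold the top house, so $s\ge\rho$.
The total is then at least $L+(n-1)\rho>L+\rho+n-1$.
\end{example}

We reduce from \textsc{Subset Sum}: given $q$ positive integers and a target $T$, decide whether some of the integers sum to $T$.
This problem is NP-hard \citep{karp1972}.
ETH asserts that for some constant $c>0$, \textsc{3-Sat} on $\nu$ variables cannot be solved in time $O(2^{c\nu})$.
By the sparsification lemma of \citet{ipz2001} and the textbook reduction from \textsc{3-Sat}, ETH implies that for some constant $\beta>0$, \textsc{Subset Sum} on $q$ integers of $O(q)$ bits cannot be solved in time $O(2^{\beta q})$.

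\section{Hardness}

Our main results are the following two lower bounds.

\begin{theorem}
\label{thm:np}
For every constant $\delta\in(0,1)$, \textsc{Minimum Subsidy} is \emph{NP}-hard, even if the spread is at most $1+1/(n-n^\delta)$ and all but at most $n^\delta$ agents have identical utilities.
\end{theorem}

\begin{theorem}
\label{thm:eth}
Assume ETH.
There is a constant $\alpha>0$ such that, for every sufficiently large fixed integer $k$, \textsc{Minimum Subsidy} cannot be solved in time $O(|I|^{\alpha k})$ on any of the following classes:
\begin{itemize}
\item[(a)] instances with spread at most $1+1/(n-k-2)$ and $k+1$ types, in which all but $k+1$ agents are of the same type;
\item[(b)] instances with $m=n+k$ and spread at most $1+1/(n-\sqrt n)$;
\item[(c)] instances with $k+5$ agents.
\end{itemize}
Part~(a) holds even if $n$ is required to exceed any given constant.
\end{theorem}

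Both theorems come from one family of instances.
We first describe its cheap outcomes, and then use it to encode \textsc{Subset Sum} in two ways.

\subsection{The Construction}

The parameters are integers $d\ge1$, $n\ge d+3$ and $G\ge1$, integer \emph{thresholds} $0=E_0<E_1<\dots<E_d$, and a set $X\subseteq[E_d]$ with $d\le|X|<n$.
Let
\[
K=n-d-2,\qquad \psi(x)=Kx+\sum_{j=1}^{d-1}(x-E_j)^+.
\]
Thus $K\ge1$, and for each $l\in[d]$, the function $\psi$ has slope $K+l-1<n$ on $[E_{l-1},E_l]$.
Define
\[
\Gamma_0=(n-1)KG+(K+d)G+\sum_{l=1}^d\psi(E_{l-1}),\qquad L=\Gamma_0+1,\qquad \Gamma=dL+\Gamma_0.
\]
The number $\Gamma$ is our subsidy budget.
\begin{itemize}
\item \textbf{Houses}: In order of rank, there are one \emph{top} house, $K+1$ \emph{middle} houses, and one \emph{far} house for each $x\in X$, in increasing order of $x$.
We identify a far house with its number $x$.
In total, $m=n-d+|X|$.
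\item \textbf{Agents}: There are $K+1$ agents of type $0$, one agent of each type $1,\dots,d-1$, and two agents of type $d$.
The loss of type $j$ for house $h$ is $v(h)+b_j(h)$, as given in Table~\ref{tab:construction}.
\end{itemize}

\begin{table}[htb]
\centering
\begin{tabular}{lccc}
\toprule
& Top & Middle & Far house $x$\\
\midrule
Common part $v$ & $0$ & $KG$ & $KG+L+\psi(x)$\\
$b_j$ for $0\le j<d$ & $0$ & $0$ & $(x-E_j)^+$\\
$b_d$ & $0$ & $G$ & $G$\\
\bottomrule
\end{tabular}
\caption{The two parts of each agent's loss.}
\label{tab:construction}
\end{table}

From one house to the next, each $b_j$ increases by at least $0$ and by at most $1/K$ times the increase in $v$.
Hence the spread is at most
\begin{equation}
\label{eq:spread}
1+\frac1K=1+\frac1{n-d-2}.
\end{equation}

The idea is as follows.
An agent of type $d$ who misses the top house must be paid $G$ in addition to the common loss, and envy passes this extra payment on to almost everyone else.
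Exchanging a far house for a worse one raises the subsidy of its holder, but reduces the amount that is passed on.
The slopes of $\psi$ are chosen so that the two effects nearly cancel.
What remains is smallest when a certain sum is exactly $G$.

For far houses $x_1<\dots<x_d$, let $y_l=(x_l-E_{l-1})^+$ and $Y=\sum_{l=1}^d y_l$.
Call these houses \emph{aligned} if $E_{l-1}\le x_l\le E_l$ for all $l\in[d]$.

\begin{lemma}
\label{lem:gadget}
The instance above has the following properties.
\begin{itemize}
\item[(a)] If there are aligned far houses with $Y=G$, then some envy-free outcome has total subsidy $\Gamma$.
\item[(b)] Every envy-free outcome with total subsidy at most $\Gamma$ allocates exactly $d$ far houses $x_1<\dots<x_d$, and they satisfy
\begin{equation}
\label{eq:key}
|Y-G|+\sum_{l=1}^d(x_l-E_l)^+\le n\sum_{l=1}^d(E_{l-1}-x_l)^+.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
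Write the subsidy of an allocated house as $s(h)=v(h)+p(h)$.
An agent of type $j$ who holds $h$ does not envy the holder of $h'$ if and only if
\begin{equation}
\label{eq:ef}
p(h)-b_j(h)\ge p(h')-b_j(h').
\end{equation}

(a) Give the middle houses to the agents of type $0$, the house $x_j$ to an agent of type $j$ for each $j\in[d]$, and the top house to the other agent of type $d$.
Let $p_j=y_1+\dots+y_j$, so that $0=p_0\le\dots\le p_d=G$.
Set $p(x_j)=p_j$, and set $p=0$ on the top and middle houses.

For both agents of type $d$, the left-hand side of \eqref{eq:ef} is $0$ and the right-hand side is at most $0$.
For an agent of type $j<d$, the left-hand side is $p_j$, by alignment.
She does not envy the holder of the top house, a middle house, or a house $x_i$ with $i\le j$, since $p\le p_j$ on these houses.
For $i>j$, alignment gives
\[
p_i-p_j=\sum_{l=j+1}^i(x_l-E_{l-1})\le x_i-E_j=b_j(x_i),
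\]
so she does not envy the holder of $x_i$ either.

Finally, $\psi(x_l)=\psi(E_{l-1})+(K+l-1)y_l$ and $\sum_{j=1}^dp_j=dG-\sum_l(l-1)y_l$.
The total subsidy is therefore
\[
(n-1)KG+dL+\sum_{l=1}^d\psi(E_{l-1})+KY+dG=\Gamma.
\]

(b) Since $|X|<n$, a top or middle house is allocated, so every allocated far house has subsidy at least $L$.
(This is the only use of the assumption $|X|<n$.)
As $\Gamma<(d+1)L$, at most $d$ far houses are allocated.
There are only $n-d$ other houses, so all of those are allocated, along with exactly $d$ far houses.

Each $b_j$ is nondecreasing along the ranking.
Applying \eqref{eq:ef} to the holder of the later of two allocated houses shows that $p$ is nondecreasing as well.
Moreover, $p\ge0$ on the top house, and hence everywhere.
The middle houses are identical, so $p$ takes a common value $p_0$ on them.
Put $p_j=p(x_j)$ for $j\in[d]$.

Some agent of type $d$ holds a house other than the top one.
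By \eqref{eq:ef}, we have $p\ge G$ on that house, and thus $p_d\ge G$.
Next, fix $0\le j<d$.
The middle houses and $x_1,\dots,x_j$ have $K+1+j$ holders, while at most $K+j$ agents have a type below $j$.
So one of these houses, say $h$, is held by an agent of some type $i\ge j$.
We have $b_i(x_{j+1})-b_i(h)\le y_{j+1}$: this difference is $0$ if $i=d$, and at most $(x_{j+1}-E_i)^+\le y_{j+1}$ otherwise.
By \eqref{eq:ef}, it follows that $p_j\ge p(h)\ge p_{j+1}-y_{j+1}$.
Therefore $p_j\ge G-\sum_{l>j}y_l$ for every $j$, which gives
\[
p_0\ge(G-Y)^+\qquad\text{and}\qquad\sum_{j=1}^dp_j\ge dG-\sum_{l=1}^d(l-1)y_l.
\]

The slope of $\psi$ is less than $n$ everywhere, equals $K+l-1$ on $[E_{l-1},E_l]$, and is at least $K+l$ between $E_l$ and $E_d$.
Consequently,
\[
\psi(x_l)\ge\psi(E_{l-1})+(K+l-1)y_l+(x_l-E_l)^+-n(E_{l-1}-x_l)^+.
\]
The total subsidy is at least $(n-1)KG+dL+\sum_l\psi(x_l)+(K+1)p_0+\sum_{j=1}^dp_j$, and it is at most $\Gamma$.
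Substituting the bounds above yields
\[
0\ge K(Y-G)+(K+1)(G-Y)^++\sum_{l=1}^d(x_l-E_l)^+-n\sum_{l=1}^d(E_{l-1}-x_l)^+.
\]
Since $K\ge1$, the first two terms add up to at least $|Y-G|$.
This proves \eqref{eq:key}.
\end{proof}

\subsection{Two Encodings of Subset Sum}

Consider a \textsc{Subset Sum} instance whose integers have total $R$, and assume $0\le T\le R$.
Split the integers into $k\ge2$ nonempty groups.
Let $A_l$ be the set of subset sums of group $l$, so that $0\in A_l$ and $|A_l|\ge2$, and let $M=\sum_l|A_l|$.
The instance is a Yes-instance if and only if there are $z_l\in A_l$ with $z_1+\dots+z_k=T$.
(This is the standard passage to the $k$-\textsc{Sum} problem, whose ETH lower bound is due to \citet{patrascu2010}.)
Note that $z_1+\dots+z_k\le R$ for every choice.

Our first encoding represents $z_l$ by an allocated house, and the second by an unallocated one.

\begin{lemma}
\label{lem:encode}
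Let $n>M$, and let $d=k$ or $d=M-k$.
One can choose thresholds, a set $X$ of size $M$, and a number $G$ such that the resulting instance has an envy-free outcome with total subsidy at most $\Gamma$ if and only if the \textsc{Subset Sum} instance is a Yes-instance.
All numbers are given by explicit formulas and have $O(k\log n+\log R)$ bits.
\end{lemma}

\begin{proof}
Since $M\ge2k$ and $k\ge2$, both choices of $d$ satisfy $n\ge d+3$.
Let $D_0=0$, and for $l\in[k]$ define
\[
B_l=2n^2(D_{l-1}+R),\qquad D_l=D_{l-1}+B_l+R,\qquad C_l=\{D_{l-1}+B_l+z: z\in A_l\}.
\]
These numbers have $O(k\log n+\log R)$ bits.
We have $C_l\subseteq[D_{l-1}+B_l,\,D_l]$, the $B_l$ are increasing, and
\begin{equation}
\label{eq:growth}
B_g-R-nD_{g-1}>n^2D_{g-1}\qquad\text{for all }g\in[k].
\end{equation}

\medskip\noindent\textbf{Case $d=k$.}
Let $X=C_1\cup\dots\cup C_k$, $E_l=D_l$, and $G=T+\sum_lB_l$.
If we pick $x_l=D_{l-1}+B_l+z_l\in C_l$ for every $l$, the houses are aligned and $Y-G=\sum_lz_l-T$.
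By Lemma~\ref{lem:gadget}(a), a Yes-instance thus yields an envy-free outcome with total subsidy $\Gamma$.

Conversely, an envy-free outcome within the budget yields $x_1<\dots<x_k$ satisfying \eqref{eq:key}.
If $x_l\in C_l$ for all $l$, then the right-hand side of \eqref{eq:key} is zero, so $Y=G$ and we have a Yes-instance.
Otherwise, let $g$ be the largest index with $x_g\notin C_g$.
Only indices $l\le g$ contribute to the right-hand side, which is therefore at most $n^2D_{g-1}$.
\begin{itemize}
\item If $x_g\in C_l$ for some $l>g$, then $x_g-E_g\ge B_{g+1}\ge B_g$.
\item If $x_g\in C_l$ for some $l<g$, then $x_1,\dots,x_g\le D_{g-1}$.
Hence $Y\le nD_{g-1}+\sum_{l>g}B_l+R$, and so $G-Y\ge B_g-R-nD_{g-1}$.
\end{itemize}
By \eqref{eq:growth}, both possibilities contradict \eqref{eq:key}.

\medskip\noindent\textbf{Case $d=M-k$.}
Let $Z=2D_k$, $C'_l=\{Z-x:x\in C_l\}$, and $X=C'_1\cup\dots\cup C'_k$.
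From smallest to largest, these sets appear in the order $C'_k,\dots,C'_1$.
Let $E_1<\dots<E_d$ be the elements of $X$ that remain after deleting the smallest element of each $C'_l$.
In particular, $E_d=\max X$.

Call a set of $d$ far houses \emph{balanced} if it omits exactly one element of each $C'_l$.
The $i$th element that a balanced set takes from $C'_l$ is the $i$th or the $(i+1)$st element of $C'_l$, so balanced sets are aligned.
For such a set, $Y=\sum_lx_l-\sum_lE_{l-1}$.
If its omitted elements are $Z-D_{l-1}-B_l-z_l$ for $l\in[k]$, then $Y=Y_0+\sum_lz_l$, where $Y_0\ge1$ is the value of $Y$ when all $z_l$ are $0$.
Set $G=Y_0+T$.
As before, a Yes-instance yields an envy-free outcome with total subsidy $\Gamma$, and a balanced set satisfying \eqref{eq:key} certifies a Yes-instance.
It remains to show that an unbalanced set $x_1<\dots<x_d$ violates \eqref{eq:key}.

Let $g$ be the largest index such that the set does not take exactly $|C'_g|-1$ elements from $C'_g$.
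By counting, $g\ge2$.
Let $j<d$ be the index with $E_j=\max C'_g=Z-D_{g-1}-B_g$.
Every element of $X$ above $E_j$ lies in $[Z-D_{g-1},Z]$, and hence exceeds $E_j$ by at least $B_g$.
Choose a balanced set $\bar x_1<\dots<\bar x_d$ that agrees with our set on $C'_k,\dots,C'_{g+1}$ and omits $E_j$ from $C'_g$.
Define $\bar y_l$ and $\bar Y$ accordingly, so that $\bar Y\le G+R$.

For $l\le j$ we have $x_l\ge\bar x_l\ge E_{l-1}$.
Our set has at most $j$ elements below $E_j$, so $x_{j+1}\ge E_j$.
For $l\ge j+2$, both $x_l$ and $E_{l-1}$ lie above $E_j$, so $|x_l-E_{l-1}|\le D_{g-1}$.
Thus the right-hand side of \eqref{eq:key} is again at most $n^2D_{g-1}$.
\begin{itemize}
\item If our set takes fewer than $|C'_g|-1$ elements from $C'_g$, then $x_j>E_j$, and so $x_j-E_j\ge B_g$.
\item If it takes all of $C'_g$, then $y_l=\bar y_l$ for $l\le j$, while $y_{j+1}=0$ and $\bar y_{j+1}\ge B_g$.
Hence $Y\le\bar Y-B_g+nD_{g-1}$, and so $G-Y\ge B_g-R-nD_{g-1}$.
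\end{itemize}
In both cases, \eqref{eq:growth} shows that \eqref{eq:key} fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Put each of the $q\ge2$ integers in a group of its own, so that $k=q$ and $M=2q$.
Apply Lemma~\ref{lem:encode} with $d=q$ and $n=(2q+1)^{\lceil1/\delta\rceil}$.
The construction takes polynomial time.
All but $d+1$ agents are of type $0$, and $d+2\le n^\delta$, so the theorem follows from \eqref{eq:spread}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Fix $k$, and split $q\ge k$ integers of $O(q)$ bits into $k$ groups of nearly equal size.
Then $M=O(2^{q/k})$.
We build an equivalent instance in each class.

For (a), apply Lemma~\ref{lem:encode} with $d=k$ and with $n$ the least integer that exceeds both $M$ and the given constant.
For (b), apply it with $d=M-k$ and $n=M^2$; then $m-n=k$ and $d+2\le\sqrt n$.
In both cases, \eqref{eq:spread} gives the required spread.

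For (c), use the formulas of the case $d=k$ with $n=k+3$, dropping the requirement $|X|<n$.
Let $h_1,\dots,h_m$ be the resulting houses.
Add two new houses, which the existing agents value like the top house.
Also add two new agents, who have utility $m(\Gamma+1)$ for each new house and $(m-j)(\Gamma+1)$ for $h_j$.
The outcome of Lemma~\ref{lem:gadget}(a) stays envy-free when the new agents get the new houses with no subsidy.
Conversely, in an envy-free outcome with total subsidy at most $\Gamma$, the new agents hold two houses whose values to them differ by at most $\Gamma$.
These must be the new houses.
The other $k+3$ agents therefore form an envy-free outcome on the old houses in which every allocated far house has subsidy at least $L$.
This was the only consequence of $|X|<n$ that we used, so the proofs of Lemmas~\ref{lem:gadget}(b) and~\ref{lem:encode} apply unchanged.

Each of the three instances consists of $O(M^4)$ utilities of $O(q)$ bits, and can be written down in time $O(2^{5q/k})$.
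Let $\alpha=\beta/5$ and $k\ge5/\beta$.
An algorithm running in time $O(|I|^{\alpha k})$ on any of the classes would solve \textsc{Subset Sum} in time $O(2^{\beta q})$, contradicting ETH.
\end{proof}

\section{Tractable Cases}

Parts (b) and (c) of Theorem~\ref{thm:eth} are matched, up to a constant factor in the exponent, by trying all $\binom mn$ sets of houses.
We now match part~(a), both in terms of the spread and in terms of the number of types.

\subsection{Small Spread}

\begin{theorem}
\label{thm:spread}
Let $r$ be an integer with $2\le r<n$.
If the spread is at most $1+1/(n-r)$, then some optimal set of houses is a union of at most $2r-3$ intervals.
In particular, \textsc{Minimum Subsidy} can be solved on such instances in time $m^{4r-6}\cdot|I|^{O(1)}$.
\end{theorem}

For $r=2$ the theorem gives a single interval, and Example~\ref{ex:tight} shows that this is not guaranteed for any larger spread.
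The plan of the proof is to replace an allocated house by the unallocated house just before it.
This can raise the total subsidy only if it raises the subsidies of almost all other houses by almost the largest possible amount.
We show that two houses cannot both have such an effect on each other.

Let $\varepsilon=1/(n-r)$.
For a multiset $S'$ of $n$ houses, let $W(S')$ be the largest total utility of a one-to-one assignment of $S'$ to the agents.
We write $S-h+g$ for the multiset obtained from $S$ by removing $h$ and adding a copy of $g$.

Fix a set $S$ of $n$ houses, and let $t$ be its first house in the ranking.
Fix also an envy-free outcome on $S$ with total subsidy $F(S)$.
For $h,g\in S$, where agent $i$ holds $h$, define the \emph{slack}
\[
\sigma(h,g)=u_i(h)+s(h)-u_i(g)-s(g)\ge0.
\]
Let $Q(h,g)$ be the length of a shortest path from $h$ to $g$ in the complete directed graph on $S$ with arc lengths $\sigma$.

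For a map $f:S\to S$, let $\sigma(f)=\sum_{x\in S}\sigma(x,f(x))$.
Giving the holder of each $x$ a copy of $f(x)$ instead changes the total utility for houses by $\sum_{x\in S}(s(x)-s(f(x)))-\sigma(f)$.
For a permutation $f$ this is at most $0$, so the fixed allocation has total utility $W(S)$.
If the values of $f$ form the multiset $S-h+g$, the new total utility is
\begin{equation}
\label{eq:map}
W(S)+s(h)-s(g)-\sigma(f).
\end{equation}
One such map moves each house one step along a shortest path from $h$ to $g$, and fixes $g$ and all houses off the path.
Hence, for all $h,g\in S$,
\begin{equation}
\label{eq:sandwich}
s(h)-s(g)-Q(h,g)\le W(S-h+g)-W(S)\le s(h)-s(g).
\end{equation}

The next lemma is the form that the formulas of \citet{leonard1983} and \citet{halpern2019} take under a common ranking.
We include a proof for completeness.

\begin{lemma}
\label{lem:marginal}
For every $h\in S$, we have $s(h)=W(S-h+t)-W(S)$.
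\end{lemma}

\begin{proof}
Everyone weakly prefers $t$ to $h$, so $0\le\sigma(h,t)\le s(h)-s(t)$.
Thus $s(t)$ is the smallest subsidy, and minimality gives $s(t)=0$.
Let $P=\{h\in S:Q(h,t)>0\}$.
Every $h\in P$ has $s(h)\ge\sigma(h,t)>0$, and every arc leaving $P$ has positive slack.
If $P$ were nonempty, we could lower all subsidies on $P$ by the same small amount and keep envy-freeness.
So $Q(h,t)=0$ for all $h$, and the lemma follows from \eqref{eq:sandwich}.
\end{proof}

Call $h\in S\setminus\{t\}$ a \emph{break} if the house $h^-$ just before it in the ranking is not in $S$.
For a break $h$, let $S^h=S-h+h^-$, whose first house is still $t$.
Let $s^h$ be the subsidies of an envy-free outcome on $S^h$ with total $F(S^h)$, and define
\[
\lambda_h=\min_{i\in[n]}\bigl(u_i(h^-)-u_i(h)\bigr),\qquad\gamma_h=W(S^h)-W(S).
\]
Every agent gains between $\lambda_h$ and $(1+\varepsilon)\lambda_h$ by exchanging $h$ for $h^-$, so $\gamma_h\ge\lambda_h\ge0$.
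Applying Lemma~\ref{lem:marginal} to $S$ and $S^h$ gives $s^h(t)=s(t)=0$ and $s^h(h^-)=s(h)-\gamma_h$.
For $g\in S\setminus\{h,t\}$, put $\Delta(h,g)=s^h(g)-s(g)$.
Then
\begin{equation}
\label{eq:change}
F(S^h)-F(S)=-\gamma_h+\sum_{g\in S\setminus\{h,t\}}\Delta(h,g).
\end{equation}
We bound $\Delta(h,g)$ in two ways.
The first bound is small when the distance from $h$ to $g$ is small, and the second when the distance from $g$ to $h$ is large.

\begin{lemma}
\label{lem:twobounds}
For every break $h$ and every $g\in S\setminus\{h,t\}$,
\[
\Delta(h,g)\le Q(h,g)\qquad\text{and}\qquad\Delta(h,g)\le\bigl(\varepsilon\lambda_h-Q(g,h)\bigr)^+.
\]
\end{lemma}

\begin{proof}
Note that $S^h-h^-+g=S-h+g$.
Using the upper bound in \eqref{eq:sandwich} for $S^h$ and the lower bound for $S$, we get
\[
s^h(h^-)-s^h(g)\ge W(S-h+g)-W(S^h)\ge s(h)-s(g)-Q(h,g)-\gamma_h.
\]
Since $s^h(h^-)=s(h)-\gamma_h$, this is the first inequality.

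For the second, take an assignment of $S^h-g+t$ with maximum total utility.
Let $i$ be the agent who receives $h^-$, and let $\mu=u_i(h^-)-u_i(h)\le(1+\varepsilon)\lambda_h$.
Replacing $h^-$ by $h$ turns this assignment into a map $f:S\to S$ whose values form $S-g+t$.
By \eqref{eq:map}, we have $W(S^h-g+t)=W(S)+s(g)-\sigma(f)+\mu$.
Lemma~\ref{lem:marginal} for $S^h$ now gives
\[
\Delta(h,g)=\mu-\gamma_h-\sigma(f).
\]
If iterating $f$ from $g$ reaches $h$, then $\sigma(f)\ge Q(g,h)$, and so $\Delta(h,g)\le\varepsilon\lambda_h-Q(g,h)$.

Otherwise, follow preimages under $f$ backward from $h$.
Every house other than $g$ has a preimage, and we never reach $g$, so the walk repeats a house.
Hence $h$ is reached by iterating $f$ from a house on a cycle of $f$, and therefore lies on that cycle, which may be a loop.
Reassign only the holders of the houses on this cycle according to $f$, and give $i$ the house $h^-$ in place of $h$.
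This is an assignment of $S^h$ with total utility at least $W(S)-\sigma(f)+\mu$.
Thus $\gamma_h\ge\mu-\sigma(f)$, that is, $\Delta(h,g)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
Among all optimal sets, choose $S$ with the smallest sum of positions in the ranking.
Let $q$ be its number of breaks, so that $S$ is a union of $q+1$ intervals.
We may assume that $q\ge1$.

Let $h$ be a break.
By the choice of $S$ we have $F(S^h)>F(S)$, so \eqref{eq:change} gives $\sum_g\Delta(h,g)>\lambda_h$.
Each term is at most $\varepsilon\lambda_h$ by Lemma~\ref{lem:twobounds}, which forces $\lambda_h>0$.
The numbers $\theta(h,g)=\Delta(h,g)/(\varepsilon\lambda_h)$ therefore satisfy
\begin{equation}
\label{eq:theta}
\theta(h,g)\le1\qquad\text{and}\qquad\sum_{g\in S\setminus\{h,t\}}\theta(h,g)>\frac1\varepsilon=n-r.
\end{equation}

We claim that $\theta(h,g)+\theta(g,h)\le1$ for any two distinct breaks $h,g$.
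Assume without loss of generality that $\lambda_h\ge\lambda_g$.
The claim is clear if $\theta(g,h)\le0$.
Otherwise, the two bounds of Lemma~\ref{lem:twobounds} give
\[
\theta(h,g)\le\frac{Q(h,g)}{\varepsilon\lambda_h}\le\frac{Q(h,g)}{\varepsilon\lambda_g}
\qquad\text{and}\qquad
\theta(g,h)\le1-\frac{Q(h,g)}{\varepsilon\lambda_g},
\]
and the claim follows by addition.

Now sum the second inequality in \eqref{eq:theta} over all breaks $h$.
Each unordered pair of breaks contributes at most $1$.
So does each pair formed by a break and one of the other $n-1-q$ houses of $S\setminus\{t\}$.
Hence
\[
q(n-r)<\frac{q(q-1)}2+q(n-1-q),
\]
which simplifies to $q<2r-3$.
Thus $S$ is a union of at most $2r-3$ intervals.
There are at most $m^{4r-6}$ such unions, and we apply Proposition~\ref{prop:fixed} to each one of size $n$.
\end{proof}

Together with the lower bound, this locates the limit of polynomial-time solvability.

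\begin{corollary}
Consider \textsc{Minimum Subsidy} on instances with spread at most $\rho(n)$.
If $\rho(n)\le1+1/n+O(1/n^2)$, the problem can be solved in polynomial time.
If $n^2(\rho(n)-1-1/n)\to\infty$, it cannot, unless ETH fails.
\end{corollary}

\begin{proof}
For $n>r$ we have $\frac1{n-r}=\frac1n+\frac r{n(n-r)}$.
In the first case, there is therefore a constant integer $r\ge2$ with $\rho(n)\le1+1/(n-r)$ for all $n>r$.
We use Theorem~\ref{thm:spread} if $n>r$, and try all of the at most $m^r$ sets otherwise.
In the second case, for every fixed $k$ we have $\rho(n)\ge1+1/(n-k-2)$ for all large $n$.
An algorithm with running time $O(|I|^c)$ would contradict Theorem~\ref{thm:eth}(a) for a sufficiently large $k\ge c/\alpha$.
\end{proof}

\subsection{Few Types of Agents}

Our last result needs no assumption on the spread.
Like the two-type algorithm of \citet{dai2026}, it guesses a few numbers that determine the final utility of each type, and then chooses the houses.

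\begin{theorem}
\label{thm:types}
With $\tau$ types of agents, \textsc{Minimum Subsidy} can be solved in time $(\tau^2m)^\tau\cdot|I|^{O(1)}$.
\end{theorem}

\begin{proof}
Let $u^1,\dots,u^\tau$ be the distinct utility functions.
For $U\in\mathbb R^\tau$, put $s_U(h)=\min_j(U_j-u^j(h))$.
Form a bipartite graph in which an agent of type $j$ is joined to house $h$, at cost $s_U(h)$, whenever $U_j-u^j(h)=s_U(h)\ge0$.
Any matching that covers all agents, together with the subsidies $s_U$, is an envy-free outcome.
Indeed, an agent of type $j$ values her own house plus subsidy at $U_j$, and every other at no more than $U_j$.

Now take a minimum-subsidy envy-free outcome.
All agents of type $j$ have the same utility including subsidy; call it $U_j$.
By envy-freeness, every allocated house $h$ has subsidy exactly $s_U(h)$, and the allocation is a matching in the graph for $U$.
For this $U$, a minimum-cost matching that covers all agents is therefore an optimal outcome.

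It remains to list few candidates for $U$.
Every nonempty $J\subseteq[\tau]$ contains a type $j$ such that, for some house $h$,
\[
U_j=u^j(h)\qquad\text{or}\qquad U_j=U_l-u^l(h)+u^j(h)\ \text{ for some }l\notin J.
\]
Otherwise, every agent with a type in $J$ would have a positive subsidy and would strictly prefer her own house and subsidy to those of every agent with a type outside $J$.
We could then lower the subsidies of all agents with a type in $J$ by the same small amount, contradicting minimality.

Starting from $J=[\tau]$ and removing one such type at a time determines $U$ in $\tau$ steps.
Each step has at most $\tau^2m$ possibilities.
We try all resulting vectors and return the cheapest outcome found.
\end{proof}

\section{Conclusion}

We have determined how far the tractability of identical utilities extends when agents disagree slightly about utility differences.
Consecutive houses are guaranteed to be optimal exactly up to spread $1+1/(n-2)$, and under ETH, polynomial time ends at spread $1+1/n+\Theta(1/n^2)$.

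This sensitivity concerns the exact optimum only.
By Lemma~\ref{lem:marginal}, the subsidy of a house $h$ lies between the smallest and the largest of the differences $u_i(t)-u_i(h)$.
Comparing an optimal set, house by house, with the interval that starts at the same house $t$ shows that the best interval is a $\rho$-approximation when the spread is at most $\rho$.

Our reductions use large numbers, and we leave open the complexity at small spread when the utilities are given in unary.
It would also be interesting to know whether every constant spread admits a polynomial-time approximation scheme.

\end{document}
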